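# The Worst-Case Controller Memory for Chance Constraints on the Next State and Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much memory a randomized controller needs to meet $q\ge2$ individual chance constraints on the next state and the next input, conditioned on the present. We take the worst case over continuous nonlinear plants with compact hard constraints on which some policy with unlimited memory meets a common risk level of at most $1/q$. State feedback inflates the violation probabilities by exactly the factor $(q+1)/2$. Any smaller factor $1+\eta$ takes $\Theta(q\min\{q,\log(1+1/\eta)\})$ bits. For $\eta=0$, the number of memory states is exactly the number of coherent Boolean term orders. The upper bounds hold for arbitrary risk levels and do not depend on the state dimension.

**Keywords:** Predictive control, Chance constraints, Stochastic control, Finite-memory control

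## 1. Introduction

Stochastic model predictive control (SMPC) accepts a prescribed risk of constraint violation in exchange for performance. Many SMPC schemes solve a problem that depends only on the measured state, and so define a static state feedback. This suffices for chance constraints on the next state, because the present state and input decide whether they are met.

Schlüter and Allgöwer (2019) use such a feedback for individual chance constraints (ICCs) of the more general form

$$\mathbb P_t\big[h_j(x(t+1),u(t+1))\le0\big]\ge p_j,\qquad j=1,\dots,q.\tag{1}$$

Here the probability is taken at time $t$, but the input is chosen at time $t+1$. If no admissible input satisfies all constraints at the new state, the controller must decide which ones to violate. The right decision depends on which constraints had risk to spare one step earlier, and a state feedback has forgotten this. One could store the previous state and input, at a cost that grows with their dimension and precision. We ask how much really has to be remembered.

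We allow randomized controllers and consider continuous plants with compact hard constraints on which (1) can be met. For $q\ge2$ and equal risks $1-p_j\le1/q$, the worst case over these plants is as follows.

- Without memory, the risks grow by exactly the factor $(q+1)/2$ (Thm. 7).
- A factor $1+\eta<(q+1)/2$ takes $\Theta(q\min\{q,\log(1+1/\eta)\})$ bits, with absolute constants. If $\eta\to0$ and $\log(1/\eta)=o(q)$, it takes $(1+o(1))\,q\log_2(1/\eta)$ bits (Thm. 8).
- Meeting (1) exactly takes one memory state for each strict ordering of the subsets of $\{1,\dots,q\}$ by positive weights (Thm. 8).

The upper bounds hold for all risk levels and extend to a discounted cost (Thm. 9). The lower bounds already hold for linear plants with multiplicative noise and polyhedral constraints. The results concern memory, and we make no claim about computation time.

### Related work

For linear systems with chance constraints on the next state, Korda et al. (2011) obtain least-restrictive controllers from an invariant set; see also Lorenzen et al. (2017). Sec. 2.2 extends this idea to (1). Other SMPC schemes carry a nominal state or the previous plan from step to step (Hewing et al., 2020; Köhler and Zeilinger, 2024; Bartos et al., 2025). Memory and randomization are known to help in Markov decision processes with probabilistic temporal specifications (Baier et al., 2004), and randomly updated memory is a standard tool there (e.g., Chatterjee et al., 2015). To our knowledge, the memory required by (1) has not been studied.

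The closest results concern static allocation. Christodoulou et al. (2010) show that $(q+1)/2$ is the best ratio for fractional scheduling on $q$ machines when each task is assigned independently of the others. The instance behind our lower bound for state feedback is of the type used there and by Azar et al. (2003). Thm. 7 extends this ratio to dynamic systems whose inputs may violate arbitrary sets of constraints, and it gives the whole region of guaranteed risks.

Cummings et al. (2016) ask how many broadcast bits coordinate $n$ agents who share $q$ goods. They obtain nearly optimal welfare with $O(q\log n)$ bits of rounded prices, and show that a $\rho$-approximation needs $\Omega(q/\rho^4)$ bits. We also store prices, and our lower bounds follow the principle of Nisan and Segal (2006) that an efficient allocation reveals prices. Our criterion is constraint violation, for which we obtain matching bounds at every accuracy.

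### Notation

Inequalities between vectors hold componentwise. The unit vectors are $e_j$, the vector of ones is $\mathbf 1$, and $\Delta_k$ is the probability simplex in $\mathbb R^k$. We write $\log$ for the binary logarithm, $\mathrm e$ for Euler's number, and l.s.c. for lower semicontinuous. With $z=(x,u)$, the symbols $\mathbb P_t$ and $\mathbb E_t$ denote conditioning on $z(0),\dots,z(t)$.

## 2. Preliminaries

### 2.1 Problem setup

The system is

$$x(t+1)=f_w(x(t),u(t),d(t)),\qquad x(0)=x_0,\tag{2}$$

with finite-dimensional state and input, and independent, identically distributed disturbances $d(t)$. The hard constraint is $z(t)\in\mathcal Z_{\mathrm R}$.

**Assumption 1.** The set $\mathcal Z_{\mathrm R}$ is compact and $h_1,\dots,h_q$ are continuous. The map $f_w$ is Borel, and it is continuous in $z$ for every $d$.

A *plant* is a system (2), together with its constraints, that satisfies Ass. 1. The *violation pattern* $v(z)\in\{0,1\}^q$ has $v_j(z)=1$ exactly when $h_j(z)>0$. Each $v_j$ is l.s.c.

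A *policy* chooses $u(t)$ as a Borel function of $x(0),\dots,x(t)$, the earlier inputs, and private randomness independent of the disturbances. It *attains* $r\in\mathbb R^q$ if, almost surely,

$$z(t)\in\mathcal Z_{\mathrm R},\qquad \mathbb E_t\big[v(z(t+1))\big]\le r\qquad\text{for all }t\ge0.\tag{3}$$

Thus (1) asks us to attain $\varepsilon\in(0,1)^q$, where $\varepsilon_j=1-p_j$.

**Definition 2.** An *$M$-state controller* has a register $\sigma(t)\in\{1,\dots,M\}$ with fixed initial value. It draws $(u(t),\sigma(t+1))$, using fresh randomness, from a Borel kernel that depends only on $(t,x(t),\sigma(t))$. For $M=1$ we call it a *state feedback*.

The number $M^*(\varepsilon,\eta)$ is the least $M$ with the following property: every plant on which some policy attains $\varepsilon$ has an $M$-state controller that attains $(1+\eta)\varepsilon$.

All controllers that we construct are time-invariant.

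### 2.2 Invariant set

We first describe the pairs $z$ that a controller may use. For compact $\mathcal F\subseteq\mathcal Z_{\mathrm R}$, let $\mathcal F(x)=\{u\mid(x,u)\in\mathcal F\}$. For l.s.c. $g:\mathcal F\to[0,\infty)$, define

$$\Phi_{\mathcal F}[g](z)=\mathbb E\Big[\min_{u^+\in\mathcal F(x^+)}g(x^+,u^+)\Big],\qquad x^+=f_w(z,d),\tag{4}$$

where the minimum over the empty set is $+\infty$.

We use the following selection theorem (Bertsekas and Shreve, 1978, Prop. 7.33). Let $g$ be l.s.c. on a closed subset of $X\times Y$, with $X$ metrizable and $Y$ compact metrizable. Then the projection of this subset to $X$ is closed, and on it $\min_y g(x,y)$ is l.s.c. and has a Borel minimizer. Together with Fatou's lemma, this shows that $\Phi_{\mathcal F}[g]$ is l.s.c.

Call a compact set $\mathcal F\subseteq\mathcal Z_{\mathrm R}$ *$\varepsilon$-invariant* if

$$\Phi_{\mathcal F}[\lambda^\top v](z)\le\lambda^\top\varepsilon\qquad\text{for all }z\in\mathcal F,\ \lambda\ge0.\tag{5}$$

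We think of $\lambda_j$ as the price of violating constraint $j$.

**Proposition 3.** *Every plant has a largest $\varepsilon$-invariant set $\mathcal F$, which may be empty. Every policy that attains $\varepsilon$ keeps $z(t)\in\mathcal F$ almost surely. In particular, $\mathcal F(x_0)\ne\emptyset$ if $\varepsilon$ is attainable.*

**Proof.** Let $\mathcal F$ be the closure of the union of all $\varepsilon$-invariant sets. Enlarging a set can only decrease (4), so the inequality in (5) holds on the union. It extends to the closure by lower semicontinuity.

Given a policy that attains $\varepsilon$, let $\mathcal G\subseteq\mathcal Z_{\mathrm R}$ be the closure of the union of the supports of all $z(t)$. Fix $\lambda\ge0$. Since $z(t+1)\in\mathcal G$ almost surely and $d(t)$ is independent of the past,

$$\Phi_{\mathcal G}[\lambda^\top v](z(t))\le\mathbb E_t\big[\lambda^\top v(z(t+1))\big]\le\lambda^\top\varepsilon.$$

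The closed set $\{\Phi_{\mathcal G}[\lambda^\top v]\le\lambda^\top\varepsilon\}$ therefore contains the support of every $z(t)$, and hence contains $\mathcal G$. So $\mathcal G$ is $\varepsilon$-invariant and $\mathcal G\subseteq\mathcal F$. ∎

From now on, $\mathcal F$ is this set and $\Phi=\Phi_{\mathcal F}$. For l.s.c. $g$, we denote by $\kappa[g]$ a Borel control law that minimizes $g(x,\cdot)$ over $\mathcal F(x)$.

### 2.3 Quantized prices

A finite register can hold only finitely many price vectors. Since violation patterns are nonnegative, it will suffice to approximate prices from above.

**Proposition 4.** *Let $q\ge2$ and $\eta>0$. There is a set $\mathcal N$ of positive vectors $\nu\in\mathbb R^q$ with $\mathbf 1^\top\nu\le1+\eta$ such that every $\lambda\in\Delta_q$ satisfies $\lambda\le\nu$ for some $\nu\in\mathcal N$, and*

$$|\mathcal N|\le\min\Big\{\big(\mathrm e(1+1/\eta)\big)^{q-1},\ (1+1/\eta)^{5q}\Big\}.\tag{6}$$

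**Proof.** Split the indices into $g$ groups of size at most $a$, and fix an integer $k\ge1$. For each choice of positive integers $n_G$, one per group, with sum $k+g-1$, include the vector with $\nu_j=n_G/k$ for $j\in G$. Then

$$|\mathcal N|=\binom{k+g-2}{g-1},\qquad \mathbf 1^\top\nu\le a\Big(1+\frac{g-1}{k}\Big).$$

Given $\lambda\in\Delta_q$, the integers $n_G=\max\{1,\lceil k\sum_{j\in G}\lambda_j\rceil\}$ satisfy $\sum_G(n_G-1)<k$. Increasing one of them if necessary gives $\nu\in\mathcal N$ with $\nu\ge\lambda$.

The choice $a=1$, $g=q$, $k=\lceil(q-1)/\eta\rceil$ gives the first bound, by $\binom ni\le(\mathrm e n/i)^i$. For $\eta\le3$ this implies the second bound, because $\mathrm e\le(4/3)^4$.

For $\eta>3$, choose $a=\lfloor(1+\eta)/2\rfloor\ge(1+\eta)/3$ and $g=k=\lceil q/a\rceil$. Then $\mathbf 1^\top\nu\le2a\le1+\eta$ and

$$\log|\mathcal N|\le2(g-1)\le\frac{6q}{1+\eta}\le6q\ln(1+1/\eta)\le5q\log(1+1/\eta).\qquad∎$$

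## 3. Finite-Memory Control Framework

Sec. 3.1 gives the controller behind the upper bounds, and Sec. 3.2 the plants behind the lower bounds. State feedback is treated in Sec. 3.3, general registers in Sec. 3.4, and the cost in Sec. 3.5.

### 3.1 Proposed control scheme

Suppose that $\varepsilon$ is attainable. Let $y:\mathcal F\to\mathbb R^k_{\ge0}$ be bounded with l.s.c. components, and let $\bar y:\mathcal F\to\mathbb R^k$ be a Borel target. The basic case is $y=v$ and $\bar y=\varepsilon$. Given prices $\nu^1,\dots,\nu^M\ge0$, set

$$\kappa_m=\kappa\big[(\nu^m)^\top y\big],\qquad L_m(z)=\mathbb E\big[y(x^+,\kappa_m(x^+))\big].$$

At time $t$, the controller applies the law for the stored price. It then solves a linear program and draws the next price:

$$u(t)=\kappa_{\sigma(t)}(x(t)),\tag{7a}$$

$$\theta(t)\in\arg\min_{\theta\in\Delta_M}\ \max_j\Big(\sum_m\theta_mL_m(z(t))-\bar y(z(t))\Big)_j,\tag{7b}$$

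$$\sigma(t+1)=m\quad\text{with probability }\theta_m(t).\tag{7c}$$

By the selection theorem, the minimizer in (7b) can be chosen as a Borel function of the data.

**Proposition 5.** *Suppose that $\varepsilon$ is attainable and*

$$\min_m\lambda^\top L_m(z)\le\lambda^\top\bar y(z)\qquad\text{for all }z\in\mathcal F,\ \lambda\in\Delta_k.\tag{8}$$

*Then, almost surely, (7) is recursively feasible, keeps $z(t)\in\mathcal F$, and ensures $\mathbb E_t[y(z(t+1))]\le\bar y(z(t))$.*

**Proof.** Prop. 3 gives $\mathcal F(x_0)\neq\emptyset$. If $z(t)\in\mathcal F$, then (5) with $\lambda=0$ gives $\mathcal F(x(t+1))\ne\emptyset$ almost surely, so $z(t+1)\in\mathcal F$.

By the minimax theorem, the value of (7b) is $\max_{\lambda\in\Delta_k}\min_m\lambda^\top(L_m-\bar y)$, which is at most zero by (8). Since $\sigma(t+1)$ and $d(t)$ are conditionally independent given the past, $\mathbb E_t[y(z(t+1))]=\sum_m\theta_m(t)L_m(z(t))\le\bar y(z(t))$. ∎

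### 3.2 Worst-case plants

The lower bounds come from a static problem. A *menu* $\tau$ is a nonempty set of nonzero patterns in $\{0,1\}^q$; it lists the choices at some state. A *demand* $\pi$ assigns a mass $\pi(\tau)\ge0$ to each menu. A *rule* $s$ selects a point $s(\tau)\in\operatorname{conv}\tau$ for each menu, and produces the load

$$W(\pi,s)=\sum_\tau\pi(\tau)\,s(\tau).$$

A demand is *feasible* if $W(\pi,s)\le\varepsilon$ for some rule. Averages of feasible demands are feasible: on each menu, average their rules in proportion to the masses.

**Proposition 6.** *Let $\mathbf 1^\top\varepsilon\le1$, and let $\Pi$ be a finite nonempty family of feasible demands. There is a plant $x^+=A(d)x$, with bounded zero-mean $A(d)$, polytopic $\mathcal Z_{\mathrm R}$ and affine $h_j$, on which $\varepsilon$ is attainable and the following holds. If an $M$-state controller attains $r$, then there are rules $s^1,\dots,s^M$ with*

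$$\min_m\lambda^\top W(\pi,s^m)\le\lambda^\top r\qquad\text{for all }\pi\in\Pi,\ \lambda\ge0.\tag{9}$$

**Proof.** I. *Construction:* A feasible demand has total mass at most $\mathbf 1^\top\varepsilon\le1$. Give the remaining mass to an additional idle menu $\{0\}$, so that each $\pi\in\Pi$ becomes a probability distribution.

The state space has one basis vector $e_{\pi,\tau}$ for each *label* $\pi\in\Pi$ and each menu $\tau$. The initial state is one of them. The disturbance has independent components: a uniform sign $\xi$, a uniform label $\pi'\in\Pi$, and a menu $\tau_\pi\sim\pi$ for each $\pi\in\Pi$. With $u\in\mathbb R^q$, define

$$A(d)\,e_{\pi,\tau}=\xi\,e_{\pi',\tau_\pi},\qquad h_j(x,u)=u_j-2^{-q-1},$$

$$\mathcal Z_{\mathrm R}=\operatorname{conv}\Big(\{(\pm e_{\pi,\tau},a)\mid \pi,\ \tau,\ a\in\tau\}\ \cup\ \big(\{0\}\times[-1,1]^q\big)\Big).$$

Then $x(t)=\pm e_{\pi(t),\tau(t)}$, and the next menu has distribution $\pi(t)$.

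At the state $\pm e_{\pi,\tau}$, the hard constraint reads $u\in\operatorname{conv}\tau$. The input $u=a\in\tau$ has pattern $a$. Any $u\in\operatorname{conv}\tau$ puts weight at least $2^{-q}$ on some $a\in\tau$, so its pattern is at least $a$.

II. *Attainability:* Let $s_\pi$ be a rule with $W(\pi,s_\pi)\le\varepsilon$. The policy that remembers $\pi(t)$ and draws $u(t+1)\in\tau(t+1)$ with mean $s_{\pi(t)}(\tau(t+1))$ attains $\varepsilon$.

III. *Extraction of rules:* Consider an $M$-state controller that attains $r$. By Part I, for every pair $(m,\tau)$ of positive probability,

$$\mathbb E\big[v(z(2))\mid\sigma(2)=m,\ \tau(2)=\tau\big]\ge s^m(\tau)$$

for some $s^m(\tau)\in\operatorname{conv}\tau$. Define $s^m$ arbitrarily elsewhere.

The sign and label of $x(2)$ are fresh randomness, so this expectation does not change if we also condition on $\pi(1)$. Given $\pi(1)=\pi$, the menu $\tau(2)$ has distribution $\pi$ and is independent of $\sigma(2)$. Every label has positive probability, so for all $\pi\in\Pi$,

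$$r\ge\mathbb E\big[v(z(2))\mid\pi(1)=\pi\big]\ge\sum_m\mathbb P\big[\sigma(2)=m\mid\pi(1)=\pi\big]\,W(\pi,s^m).$$

Multiplying by $\lambda^\top$ gives (9). ∎

The nominal model of this plant is $x^+=0$, so it is incrementally stable. The input does not act on the state, which prevents the controller from using the plant as a register.

### 3.3 State feedback

We use a theorem of Queyranne (1993). For $\varepsilon>0$ and a total order $\prec$ on $\{1,\dots,q\}$, let $c^\prec_j=\sum_{i\preceq j}\varepsilon_i$. A vector $r$ dominates a convex combination of the vectors $c^\prec$ if and only if

$$\sum_{j\in S}\varepsilon_jr_j\ge\frac12\Big(\sum_{j\in S}\varepsilon_j\Big)^2+\frac12\sum_{j\in S}\varepsilon_j^2\qquad\text{for all }S\subseteq\{1,\dots,q\}.\tag{10}$$

These inequalities describe the completion times of jobs of lengths $\varepsilon_j$ on one machine. They also describe what state feedback can guarantee.

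**Theorem 7.** *If $r$ satisfies (10), then every plant on which $\varepsilon$ is attainable has a randomized state feedback that attains $r$. If $\mathbf 1^\top\varepsilon\le1$, no other $r$ has this property.*

*In particular, $M^*(\varepsilon,\eta)=1$ whenever $1+\eta\ge(q+1)/2$. For equal risks of at most $1/q$, this condition is also necessary.*

**Proof.** I. *Sufficiency:* Consider the order $1\prec\dots\prec q$ and the law $\kappa=\kappa[\sum_i2^{-i}v_i]$. Suppose it violates constraint $j$ at $x$. Since $2^{-j}>\sum_{j<i\le q}2^{-i}$, every $u\in\mathcal F(x)$ then violates some constraint $i\le j$. Hence

$$v_j(x,\kappa(x))\le\min_{u\in\mathcal F(x)}\sum_{i\le j}v_i(x,u).$$

By (5), from any $z\in\mathcal F$ this law violates constraint $j$ at the next step with probability at most $c_j^\prec$. The same holds for every order, and all these laws keep $z(t)\in\mathcal F$. Drawing the order afresh at each step attains any convex combination of the $c^\prec$.

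II. *Necessity:* For each $j$, let the *star demand* $\pi_j$ put mass $\varepsilon_i$ on the menu $\{e_i,e_j\}$, for $i=1,\dots,q$. For $i=j$ this menu is a singleton. Choosing $e_i$ gives load $\varepsilon$, so $\pi_j$ is feasible.

For a rule $s$ and $i\ne j$, write $a_{ij}=s(\{e_i,e_j\})_j$. Then $a_{ij}+a_{ji}=1$ and

$$D_s(j):=W(\pi_j,s)_j=\varepsilon_j+\sum_{i\ne j}a_{ij}\varepsilon_i.\tag{11}$$

Apply Prop. 6 to the star demands with $M=1$. It gives a single rule $s$ with $r_j\ge D_s(j)$ for all $j$. Therefore

$$\sum_{j\in S}\varepsilon_jr_j\ge\sum_{j\in S}\varepsilon_j^2+\sum_{i,j\in S,\ i<j}\varepsilon_i\varepsilon_j,$$

which is (10).

III. *Uniform factor:* The vector $r=\frac{q+1}2\varepsilon$ satisfies (10) by the Cauchy–Schwarz inequality. For equal risks, any smaller multiple violates (10) at $S=\{1,\dots,q\}$. ∎

### 3.4 Theoretical analysis

A positive vector $\mu$ with distinct subset sums orders the patterns $a\in\{0,1\}^q$ by their price $\mu^\top a$. Let $N_q$ be the number of orders that arise in this way. These are the *coherent Boolean term orders* of Maclagan (1999). For example, $N_2=2$, $N_3=12$ and $N_4=336$.

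**Theorem 8.** *Let $q\ge2$, $\eta\ge0$ and $\Lambda=\min\{q,\log(1+1/\eta)\}$, with $\Lambda=q$ for $\eta=0$.*

*(a) For every $\varepsilon$, we have $M^*(\varepsilon,0)\le N_q$. Equality holds if $\mathbf 1^\top\varepsilon\le1$.*

*(b) For every $\varepsilon$, we have $\log M^*(\varepsilon,\eta)\le5q\Lambda$.*

*(c) If $\varepsilon=\varepsilon_0\mathbf 1$ with $\varepsilon_0\le1/q$, and $1+\eta<(q+1)/2$, then $\log M^*(\varepsilon,\eta)\ge q\Lambda/1500$.*

*(d) For $\varepsilon$ as in (c), we have $\log M^*(\varepsilon,\eta)=(1+o(1))\,q\log(1/\eta)$ whenever $\eta\to0$ and $\log(1/\eta)/q\to0$.*

**Proof.** The upper bounds follow from Prop. 5. For the lower bounds, we attach a price vector $\lambda$ to each demand $\pi$ of a finite feasible family. We say that a rule $s$ *serves* $\pi$ if

$$\lambda^\top W(\pi,s)\le(1+\eta)\lambda^\top\varepsilon.$$

By Prop. 6, some $M^*=M^*(\varepsilon,\eta)$ rules together serve the whole family. So it suffices to bound how many demands one rule can serve.

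I. *Exact upper bound:* Use (7) with $y=v$, $\bar y=\varepsilon$, and one price vector $\nu^m$ for each coherent order. If $\lambda$ induces the same order as $\nu^m$, then $\kappa_m$ also minimizes $\lambda^\top v$. Hence $\lambda^\top L_m(z)\le\lambda^\top\varepsilon$ by (5). Positive vectors with distinct subset sums are dense in $\Delta_q$, so (8) follows by continuity. Thus $M^*(\varepsilon,0)\le N_q$.

Distinct orders lie in distinct regions of the arrangement of hyperplanes with normals in $\{-1,0,1\}^q$. There are $H<3^q$ such hyperplanes, so

$$N_q\le\sum_{i\le q}\binom Hi\le(H+1)^q\le3^{q^2}.$$

II. *Upper bound for $\eta>0$:* Use (7) with $y_j=v_j/\varepsilon_j$, $\bar y=(1+\eta)\mathbf 1$, and the prices of Prop. 4. Given $\lambda\in\Delta_q$, choose $\nu^m\ge\lambda$. Since $L_m\ge0$, (5) gives

$$\lambda^\top L_m(z)\le(\nu^m)^\top L_m(z)\le\mathbf 1^\top\nu^m\le1+\eta.$$

So (8) holds and $M^*\le|\mathcal N|$. With (6) and Part I, this proves (b) and the upper bound in (d).

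III. *Exact lower bound:* Let $\eta=0$. For each coherent order, take a price vector $\mu$ that induces it. Put mass $4^{-q}\min_j\varepsilon_j$ on every two-element menu. The rule that chooses the cheapest pattern then has load at most $\varepsilon$. Add mass to the singleton menus $\{e_j\}$ until its load equals $\varepsilon$.

A rule serves this demand, with price $\mu$, only if it chooses the cheaper pattern on every two-element menu. These choices determine the order, because the zero pattern always comes first. So each rule serves at most one of the $N_q$ demands. This completes (a).

In the remaining parts, $\varepsilon=\varepsilon_0\mathbf 1$ with $\varepsilon_0\le1/q$.

IV. *Lower bound for large $\eta$:* We show that

$$M^*\ge\mathrm e^{k/8},\qquad k=\Big\lfloor\frac q{4(1+\eta)}\Big\rfloor.\tag{12}$$

We may assume $k\ge1$. For each tuple $(j_1,\dots,j_k)$ of indices, take the average $\pi=\frac1k\sum_l\pi_{j_l}$ of star demands, with price $\lambda=\frac1k\sum_le_{j_l}$. Dropping nonnegative cross terms gives $\lambda^\top W(\pi,s)\ge k^{-2}\sum_lD_s(j_l)$. Hence, if $s$ serves $\pi$,

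$$\frac1k\sum_l\frac{D_s(j_l)}{q\varepsilon_0}\le\frac{k(1+\eta)}q\le\frac14.$$

By (11), the numbers $D_s(j)/(q\varepsilon_0)$ lie in $[0,1]$, and their average over $j$ is $(q+1)/(2q)>1/2$.

By Hoeffding's (1963) inequality, the mean of $k$ independent variables in $[0,1]$ lies at least $\delta$ below its expectation with probability at most $\mathrm e^{-2k\delta^2}$. Taking $\delta=1/4$, one rule serves at most a fraction $\mathrm e^{-k/8}$ of the tuples. This proves (12).

V. *Lower bound for small $\eta$:* Let $b\ge3$ and $k\ge1$ be integers with $b+k\le q$. We show that

$$\eta\le\frac{2^{-b-5}}{kb}\quad\Longrightarrow\quad\log M^*\ge(b-2)F,\qquad F=k\Big\lfloor\frac q{b+k}\Big\rfloor.\tag{13}$$

The idea is to use a few constraints as a binary scale, against which the register must reveal the prices of the others.

Form $\lfloor q/(b+k)\rfloor$ disjoint blocks, each with $b$ *reference* constraints and $k$ *free* constraints. For $n\in\{0,\dots,2^b-1\}^F$, define the price $\lambda^n$ as follows. The reference constraints of each block have prices $2,4,\dots,2^b$. Free constraint $j$ has price $2n_j+1$. Constraints outside the blocks have price zero. Then

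$$\mathbf 1^\top\lambda^n\le F\,2^{b+2}.$$

For each free $j$ and $1\le i<2^b$, let $\beta_{j,i}$ be the pattern of price $2i$ supported on the reference constraints in the block of $j$. The demand $\pi^n$ puts mass

$$\frac{\varepsilon_0}{2k\,(2n_j+1-2i)^2}\qquad\text{on the menu}\qquad\tau_{j,i}=\{e_j,\beta_{j,i}\}.$$

The cheaper choice is $\beta_{j,i}$ for $i\le n_j$, and $e_j$ for $i>n_j$. The reciprocal squares of the positive odd integers sum to less than $2$. So the cheaper choices load each free constraint by at most $\varepsilon_0/k$, and each reference constraint by at most $\varepsilon_0$. Add mass to singleton menus until this load equals $\varepsilon_0\mathbf 1$. Then $\pi^n$ is feasible.

Fix any rule $s$ and write $w_{j,i}=s(\tau_{j,i})_j\in[0,1]$. Its excess price over the cheaper choices is

$$(\lambda^n)^\top\big(W(\pi^n,s)-\varepsilon_0\mathbf 1\big)=\frac{\varepsilon_0}{2k}\sum_{j\text{ free}}R_j(n_j),$$

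where

$$R_j(c)=\sum_{i\le c}\frac{w_{j,i}}{2c+1-2i}+\sum_{i>c}\frac{1-w_{j,i}}{2i-2c-1}\ \ge0.$$

For $c<c'$, keep only the terms with $c<i\le c'$ in $R_j(c)$ and $R_j(c')$. Their denominators are at most $2(c'-c)-1$, so

$$R_j(c)+R_j(c')\ge\frac{c'-c}{2(c'-c)-1}>\frac12.$$

Thus, for each $j$, at most one value $c$ has $R_j(c)\le1/4$.

If $s$ serves $\pi^n$, then the hypothesis of (13) gives

$$\sum_jR_j(n_j)\le2k\eta\,F\,2^{b+2}\le\frac F{4b}.$$

So at most $F/b$ coordinates have $R_j(n_j)>1/4$. There are at most $2^F$ choices for the set of these coordinates, and at most $(2^b)^{F/b}=2^F$ choices for their values. The other coordinates are determined by $s$. One rule therefore serves at most $4^F$ of the $2^{bF}$ demands, which proves (13).

VI. *Proof of (c):* Suppose first that $\Lambda\ge26$, and take $b=k=\lfloor(\Lambda-7)/2\rfloor$. Then $2b\le q$. Since $b^2\le2^{b+1}$,

$$\eta\le2^{1-\Lambda}\le2^{-2b-6}\le2^{-b-5}/b^2.$$

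Moreover, $F\ge q/4$ and $b-2\ge(\Lambda-13)/2\ge\Lambda/4$. So (13) gives $\log M^*\ge q\Lambda/16$.

Now suppose that $\Lambda<26$. Then $(1+\eta)\Lambda\le52$. This is clear for $\eta\le1$, and follows from $\Lambda\le1/(\eta\ln2)$ otherwise. Put $Y=q/(4(1+\eta))$. By Thm. 7 and (12),

$$\log M^*\ge\max\Big\{1,\ \frac{\log\mathrm e}8\lfloor Y\rfloor\Big\}\ge\frac Y7\ge\frac{q\Lambda}{1456}.$$

The middle inequality uses $\lfloor Y\rfloor\ge7Y/8$ for $Y\ge7$.

VII. *Proof of (d):* Put $E=\log(1/\eta)$, so that $E\to\infty$ and $E/q\to0$. Choose

$$k=\big\lceil\min\{E^2,\sqrt{qE}\}\big\rceil,\qquad b=\big\lfloor E-5-\log(kE)\big\rfloor.$$

Then $b/E\to1$, $b/k\to0$ and $k/q\to0$, so $F/q\to1$. Also $2^{b+5}kb\le2^E=1/\eta$. Hence (13) applies eventually and gives $\log M^*\ge(1-o(1))\,qE$. ∎

### 3.5 Closed-loop performance

So far, the controller violates constraints only when it must. It can also spend risk to reduce a cost, by storing one more price. Let $\ell:\mathcal Z_{\mathrm R}\to[0,1]$ be continuous, let $\alpha\in(0,1)$, and define

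$$J=(1-\alpha)\,\mathbb E\sum_{t\ge0}\alpha^t\ell(z(t)).$$

Let $J^*$ be the infimum of $J$ over all policies that attain $\varepsilon$. The proof below uses Lagrangian duality, as in constrained Markov decision processes (Altman, 1999), separately at each step.

**Theorem 9.** *Let Ass. 1 hold, let $\varepsilon$ be attainable, and let $\eta>0$. Then a controller with at most $1+(\mathrm e(1+1/\eta))^q$ states attains $(1+\eta)\varepsilon$ and has cost $J\le J^*+\alpha\eta/(1-\alpha)$.*

**Proof.** I. *Value function:* For l.s.c. $Q:\mathcal F\to[0,1]$, define

$$\Gamma Q=\sup_{\lambda\ge0}\big(\Phi[Q+\lambda^\top v]-\lambda^\top\varepsilon\big).$$

This function is l.s.c. on $\mathcal F$. It is nonnegative, by taking $\lambda=0$, and at most one, by (5). The map $\Gamma$ is nonexpansive in the supremum norm, and uniform limits preserve lower semicontinuity. By Banach's fixed-point theorem, there is an l.s.c. $Q:\mathcal F\to[0,1]$ with

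$$Q=(1-\alpha)\ell+\alpha\,\Gamma Q.\tag{14}$$

II. *Lower bound on the cost:* A policy that attains $\varepsilon$ stays in $\mathcal F$ by Prop. 3. For each $\lambda\ge0$, it therefore satisfies, almost surely,

$$\Phi[Q+\lambda^\top v](z(t))\le\mathbb E_t[Q(z(t+1))]+\lambda^\top\varepsilon.$$

By continuity in $\lambda$, rational prices suffice in the definition of $\Gamma$. Thus $\Gamma Q(z(t))\le\mathbb E_t[Q(z(t+1))]$. Iterating (14) gives $J^*\ge\min_{u\in\mathcal F(x_0)}Q(x_0,u)$.

III. *Controller:* Let $y=(Q,v_1/\varepsilon_1,\dots,v_q/\varepsilon_q)$ and $\hat y=(\Gamma Q,1,\dots,1)$, with components indexed from zero. Take the prices of Prop. 4 in dimension $q+1$. The definition of $\Gamma$, with $\lambda_j=\nu^m_j/(\nu^m_0\varepsilon_j)$, gives $(\nu^m)^\top L_m\le(\nu^m)^\top\hat y$.

Given $\mu\in\Delta_{q+1}$, choose $\nu^m\ge\mu$. Since $L_m\ge0$ and $\hat y\le\mathbf 1$,

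$$\mu^\top L_m\le(\nu^m)^\top\hat y\le\mu^\top\hat y+\eta.$$

So Prop. 5 applies with $\bar y=\hat y+\eta\mathbf 1$. The controller attains $(1+\eta)\varepsilon$, and by (14),

$$Q(z(t))\ge(1-\alpha)\ell(z(t))+\alpha\,\mathbb E_t[Q(z(t+1))]-\alpha\eta.$$

Use one additional register state to apply $\kappa[Q]$ at $t=0$. Summing with weights $\alpha^t$ gives $J\le Q(z(0))+\alpha\eta/(1-\alpha)$, and $Q(z(0))\le J^*$ by Part II. ∎

### 3.6 Discussion

In (7), the draw of $\sigma(t+1)$ is not part of the information at time $t$. One may want the ICCs to hold even when conditioned on this value. The regularization idea of Cummings et al. (2016) achieves this with $O(q\log(q/\eta))$ bits.

**Proposition 10.** *Let Ass. 1 hold, let $\varepsilon=\varepsilon_0\mathbf 1$ be attainable, and let $0<\eta\le1$. Then $(1+\eta)\varepsilon$ is attained by a controller with at most $(1+2q^{5/2}/\eta^2)^q$ states in which $\sigma(t+1)$ is a deterministic function of $z(t)$. Its input is randomized.*

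**Proof.** Let $K(x)=\operatorname{conv}\{v(x,u)\mid u\in\mathcal F(x)\}$. This map takes finitely many values. It is Borel, since the sets $\{z\in\mathcal F\mid v(z)=a\}$ are $\sigma$-compact. If pattern $a$ is available at $x$, the law $\kappa[(\mathbf 1-a)^\top v]$ produces a pattern at most $a$. So for any $s\in K(x)$, a randomized input in $\mathcal F(x)$ has expected pattern at most $s$.

Put $\gamma=\eta/q$, and let $s_\lambda(x)$ minimize $\lambda^\top s+\frac\gamma2\|s\|^2$ over $K(x)$. This is the Euclidean projection of $-\lambda/\gamma$, so it is $1/\gamma$-Lipschitz in $\lambda$. It vanishes if $\lambda\ge0$ and $0\in K(x)$.

Fix $z\in\mathcal F$. The expected minimum $\psi(\lambda)$ at $x^+$ is concave and differentiable, with gradient $L(\lambda)=\mathbb E[s_\lambda(x^+)]$. By $\|s\|^2\le\mathbf 1^\top s$ and (5), we have $\psi\le(1+\eta/2)\varepsilon_0$ on $\Delta_q$. At a maximizer $\lambda^*$ of $\psi$ over $\Delta_q$,

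$$\max_jL_j(\lambda^*)=(\lambda^*)^\top L(\lambda^*)\le\psi(\lambda^*)\le(1+\eta/2)\varepsilon_0.$$

By (5) with $\lambda=\mathbf 1$, we have $\mathbb P[0\notin K(x^+)]\le q\varepsilon_0$. So $L$ is $(q\varepsilon_0/\gamma)$-Lipschitz on $\mathbb R^q_{\ge0}$. Rounding $\lambda^*$ down to multiples of $\eta^2/(2q^{5/2})$ changes $L$ by at most $\eta\varepsilon_0/2$.

The register stores the first point $\lambda\in[0,1]^q$ of this grid with $L(\lambda)\le(1+\eta)\varepsilon$. The next input is drawn according to $s_\lambda$. ∎

For $q\ge3$ and $2^{-q}\le\eta\le1/q$, this matches the order of Thm. 8(c). We do not know whether deterministic updates need a larger order of memory for constant $\eta$.

**Remark 11.** Problem (24) of Schlüter and Allgöwer (2019) imposes the tightened ICCs on the predicted pairs, but not on the pair that is applied. Re-optimization can therefore discard the input on which the guarantee rested.

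For example, let $x^+=d$ with $d=\pm1$ equally likely, $x_0=1$, $|x|,|u|\le20$, $h=|u|-5$ and $\ell=x^2+(u-10x)^2$. Use the squared distance as incremental Lyapunov function, with rate $1/2$, and set the disturbance bounds and tightening constants to $1$. Take terminal controller $0$, terminal cost $\ell(x,0)$ and terminal set $[-1,1]\times[0,2]$.

All tube sizes are at most $2$. The plan $u_{0|t}=10x(t)$, followed by zeros, is always feasible and optimal. The closed loop violates $h\le0$ with probability one, although $u=0$ would satisfy it. Their Thm. 10 thus needs an additional mechanism when $h_j$ depends on $u$. By Thm. 7, for $q\ge2$ no state feedback provides one on all plants where (1) can be met.

**Remark 12.** Only ICCs that involve the input count towards $q$. An ICC on the state alone is equivalent to $\mathbb P[h_j(f_w(z,d))>0]\le\varepsilon_j$. By Fatou's lemma this is a closed condition on $z$, so it can be absorbed into $\mathcal Z_{\mathrm R}$.

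**Remark 13.** Except in Thm. 9, the controllers do not need the largest invariant set. Any compact set that satisfies (5) and contains a pair $(x_0,u)$ will do. Thus an inner approximation from a predictive design can be used once (5) has been verified for it.

## 4. Example

We illustrate the star demands by a load-shedding problem with $q=9$ feeders. Each must be supplied at the next step with probability $0.9$.

At every time, one uniformly drawn feeder $j$ is flagged as weak. At the next step at most one fault occurs, and it hits each feeder $i$ with probability $0.1$. The controller must then shed $i$ or $j$, with no choice if $i=j$. The new state shows the set $\{i,j\}$, but not which member had been flagged.

Split the feeders into $M$ equal groups and store the group of the flagged feeder. When there is a choice, shed the feeder outside the stored group if there is one, and toss a fair coin otherwise. The flagged feeder is then shed with probability $0.1\,(1+(9/M-1)/2)$, and every other feeder with probability at most $0.1$.

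| Register states $M$ | 1 | 3 | 9 |
|---|---|---|---|
| Guaranteed conditional probability of supply | 0.5 | 0.8 | 0.9 |

Nine states meet the specification. By the proof of Thm. 7, no state feedback guarantees more than $0.5$, whatever its prediction horizon or constraint tightening.

## 5. Conclusion

Chance constraints on the next input can require controller memory even when the state is fully measured. For continuous plants with compact hard constraints, a randomized controller with $O(q^2)$ bits meets them whenever any policy does. For equal risks of at most $1/q$, we have determined the worst-case memory up to absolute constants at every accuracy, and exactly at both ends of the range. Computing the invariant set and the register update efficiently remains open.

## References

Altman, E. (1999). *Constrained Markov Decision Processes*. Chapman & Hall/CRC.

Azar, Y., Cohen, E., Fiat, A., Kaplan, H., and Räcke, H. (2003). Optimal oblivious routing in polynomial time. In *Proc. ACM Symposium on Theory of Computing*, 383–388.

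Baier, C., Größer, M., Leucker, M., Bollig, B., and Ciesinski, F. (2004). Controller synthesis for probabilistic systems. In *Proc. IFIP Conference on Theoretical Computer Science*, 493–506.

Bartos, M., Didier, A., Sieber, J., Köhler, J., and Zeilinger, M.N. (2025). Stochastic MPC with online-optimized policies and closed-loop guarantees. arXiv:2502.06469.

Bertsekas, D.P. and Shreve, S.E. (1978). *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press.

Chatterjee, K., Křetínská, Z., and Křetínský, J. (2015). Unifying two views on multiple mean-payoff objectives in Markov decision processes. arXiv:1502.00611.

Christodoulou, G., Koutsoupias, E., and Kovács, A. (2010). Mechanism design for fractional scheduling on unrelated machines. *ACM Transactions on Algorithms*, 6(2).

Cummings, R., Ligett, K., Radhakrishnan, J., Roth, A., and Wu, Z.S. (2016). Coordination complexity: Small information coordinating large populations. In *Proc. Innovations in Theoretical Computer Science*. arXiv:1508.03735.

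Hewing, L., Wabersich, K.P., and Zeilinger, M.N. (2020). Recursively feasible stochastic model predictive control using indirect feedback. *Automatica*, 119, 109095.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Köhler, J. and Zeilinger, M.N. (2024). Predictive control for nonlinear stochastic systems: Closed-loop guarantees with unbounded noise. arXiv:2407.13257.

Korda, M., Gondhalekar, R., Cigler, J., and Oldewurtel, F. (2011). Strongly feasible stochastic model predictive control. In *Proc. IEEE Conference on Decision and Control*, 1245–1251.

Lorenzen, M., Dabbene, F., Tempo, R., and Allgöwer, F. (2017). Constraint-tightening and stability in stochastic model predictive control. *IEEE Transactions on Automatic Control*, 62(7), 3165–3177.

Maclagan, D. (1999). Boolean term orders and the root system $B_n$. *Order*, 15, 279–295. arXiv:math/9809134.

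Nisan, N. and Segal, I. (2006). The communication requirements of efficient allocations and supporting prices. *Journal of Economic Theory*, 129(1), 192–224.

Queyranne, M. (1993). Structure of a simple scheduling polyhedron. *Mathematical Programming*, 58, 263–285.

Schlüter, H. and Allgöwer, F. (2019). A constraint-tightening approach to nonlinear stochastic model predictive control for systems under general disturbances. arXiv:1912.01946.
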